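# The $(S)_+$ condition on angle-bounded mappings and Kadec–Klee renormings

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which barreled normed spaces carry an angle-bounded mapping satisfying the $(S)_+$ condition. Angle-bounded mappings include all 3-cyclically monotone mappings, and need not have a potential. We prove that such a mapping exists on a set with nonempty interior if and only if the space has an equivalent norm with the sequential Kadec–Klee property. In particular, there is none on any ball of $\ell_\infty$. We give a version for bounded mappings on arbitrary convex sets, and similar characterizations of the Banach spaces with an equivalent strictly convex or locally uniformly rotund norm. We also prove that, on open subsets of any Banach space, the $(S)_+$ and $(S)_+^1$ conditions coincide for upper semicontinuous angle-bounded mappings with convex weak-star compact values.

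**Keywords** The $(S)_+$ condition · Angle-bounded mappings · Kadec–Klee property · Renorming · Generalized variational inequalities

## 1 Introduction

Let $X$ be a real normed space with dual $X^*$, and let $K\subset X$ be nonempty. All multivalued mappings $T:K\longrightarrow 2^{X^*}$ considered below have nonempty values, and $\mathcal G(T)$ denotes the graph of $T$. For convex $K$, the generalized variational inequality associated with $T$ asks for $(x,y)\in\mathcal G(T)$ with
$$\langle y,u-x\rangle\ge 0\quad\text{for all }u\in K.$$

Chiang and Wang [8] obtained existence results for this problem in arbitrary normed spaces by means of Browder's $(S)_+$ condition [5]. Their generality raises a prior question: which normed spaces carry mappings satisfying this condition? The standard example is the duality mapping of a norm with the Kadec–Klee property, but some spaces have no equivalent norm of this kind. We ask whether such a norm can be recovered from an $(S)_+$ mapping.

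For a cyclically monotone mapping, one can start from the convex potential given by Rockafellar's theorem [19]. For a linear monotone mapping, one can start from its quadratic form. Results such as Petryshyn's characterization of strict convexity [16] concern the duality mapping itself. We treat the angle-bounded mappings of Brézis and Browder [3], for which none of these convex functions is available. Armeniakos and Daniilidis [1] showed that a 3-cyclically monotone maximal monotone mapping has a potential if it has a unique representative function, but we make no assumption of that kind. We know of no earlier renorming theorem for nonlinear angle-bounded mappings.

Definitions are collected in Sect. 2. In Sect. 3, we bound the length of the ascending sequences of a bounded angle-bounded mapping on a bounded convex set. The bound does not depend on the space, and all later results rest on it.

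In Sect. 4, we construct convex functions whose convexity dominates the monotonicity of such a mapping. We deduce that a barreled normed space carries an angle-bounded $(S)_+$ mapping on a set with nonempty interior exactly when it has an equivalent Kadec–Klee norm (Theorem 4.4). No continuity or boundedness of the mapping is assumed there. The same construction applies to bounded mappings on arbitrary convex sets, and to strictly convex and locally uniformly rotund renormings of Banach spaces.

In Sect. 5, we consider the weaker $(S)_+^1$ condition of [9,13]. It is proved in [8, Theorems 2.1–2.3] that the two conditions agree when the range of the mapping is relatively weakly compact, or when the mapping is bounded and the dual ball is weak-star sequentially compact. We show that neither assumption is needed for upper semicontinuous angle-bounded mappings with convex weak-star compact values on open subsets of Banach spaces (Theorem 5.3).

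## 2 Angle-bounded mappings

We write $x_n\xrightarrow{w}x$ for weak convergence, $B_r$ for the closed ball of radius $r$ about $0$, and $X_s^*$ for $X^*$ with the weak-star topology. A mapping is *bounded* if it sends bounded sets to norm bounded sets.

### The $(S)_+$ and $(S)_+^1$ conditions

Consider sequences $\{(x_n,y_n)\}$ in $\mathcal G(T)$ such that
$$x_n\xrightarrow{w}x\in K\quad\text{and}\quad\liminf_{n\to\infty}\langle y_n,x-x_n\rangle\ge0. \tag{1}$$
Following [8], $T$ satisfies the $(S)_+$ condition if (1) always forces a subsequence of $\{x_n\}$ to converge to $x$ in norm. Since (1) passes to subsequences, the whole sequence then converges. The $(S)_+^1$ condition makes the same demand only when $\{y_n\}$ is weak-star convergent. Both conditions pass to restrictions and selections.

### Angle-boundedness

Let $\sigma>0$. The mapping $T$ is *$\sigma$-angle-bounded* if
$$\langle x^*-u^*,u-z\rangle\le\sigma\langle x^*-z^*,x-z\rangle \tag{2}$$
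for all $(x,x^*),(u,u^*),(z,z^*)\in\mathcal G(T)$. It is *angle-bounded* if (2) holds for some $\sigma>0$. Taking $(u,u^*)=(z,z^*)$ shows that $T$ is monotone. Consequently, a sum of two angle-bounded mappings is angle-bounded.

For $\sigma=1$, inequality (2) becomes
$$\langle x^*,u-x\rangle+\langle u^*,z-u\rangle+\langle z^*,x-z\rangle\le0,$$
which is 3-cyclic monotonicity. Thus every $n$-cyclically monotone mapping with $n\ge3$ is angle-bounded. A rotation of the Euclidean plane through an angle in $(0,\pi/2)$ is angle-bounded and has no potential.

The next lemma is known; we recall the argument of Borwein and Fitzpatrick [2].

**Lemma 2.1** *A monotone mapping on a subset $K$ of a barreled normed space is bounded on some ball about each interior point of $K$.*

*Proof* We may assume that the point is $0$ and that $B_r\subset K$. The function
$$g(x)=\sup\{\langle y,x-z\rangle:z\in B_r,\ y\in T(z)\}$$
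is convex and lower semicontinuous. By monotonicity it is finite on $B_r$. Hence $\{x:\max(g(x),g(-x))\le g(0)+1\}$ is a barrel, and contains $B_{2\delta}$ for some $\delta\in(0,r]$. For $z\in B_\delta$ and $y\in T(z)$, it follows that $2\delta\|y\|-\delta\|y\|\le g(0)+1$. $\square$

### Kadec–Klee norms

An equivalent norm $|\cdot|$ on $X$ has the *Kadec–Klee property on $K$* if
$$x_n,x\in K,\quad x_n\xrightarrow{w}x,\quad |x_n|\to|x|\quad\Longrightarrow\quad x_n\to x.$$
When $K=X$, we call it a Kadec–Klee norm. Only sequences are involved.

The duality mapping $J$ of $|\cdot|$ is the subdifferential of $\frac12|\cdot|^2$. It is bounded, cyclically monotone and upper semicontinuous into $X_s^*$, with nonempty convex compact values. If $|\cdot|$ has the Kadec–Klee property on $K$, then $J|_K$ satisfies the $(S)_+$ condition. Indeed, (1) and the subgradient inequality give $\limsup|x_n|\le|x|$, and the norm is weakly lower semicontinuous.

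## 3 Ascending sequences

For a single valued mapping $T$ and $\eta>0$, call $x_1,\dots,x_N\in K$ an *$\eta$-ascending sequence* if
$$\langle T(x_i),x_j-x_i\rangle\ge\eta\quad\text{whenever }i<j.$$
A convex potential of $T$ would increase by at least $\eta$ at each step, which would bound $N$. We obtain a bound without a potential.

The proof begins by making the configuration invariant under increasing maps, as in the spreading models of Brunel and Sucheston [6]. For this we use the following form of Ramsey's theorem, due to Pestov [15]. Give the group of increasing bijections of $\mathbb Q$ the topology of pointwise convergence on the discrete set $\mathbb Q$. Then every continuous action of this group on a nonempty compact Hausdorff space has a fixed point.

**Theorem 3.1** *For all $\sigma,M,\eta>0$ there is an integer $N=N(\sigma,M,\eta)$ with the following property. Let $K$ be a convex subset of a normed space $X$, and let $T:K\longrightarrow X^*$ be $\sigma$-angle-bounded with*
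$$|\langle T(x),u-z\rangle|\le M\quad\text{for all }x,u,z\in K. \tag{3}$$
*Then $T$ has no $\eta$-ascending sequence of length $N$.*

*Proof* Suppose that such mappings have arbitrarily long $\eta$-ascending sequences.

*Step 1: an invariant model.* Let $Q$ be the set of dyadic rationals in $(0,1)$, which is order isomorphic to $\mathbb Q$. Let $\Delta$ be the set of finitely supported probability vectors on $Q$, and let $\delta_t$ be the unit mass at $t$. Denote by $\mathcal A$ the set of functions $a:\Delta\times\Delta\to[-M,M]$ such that, for all $\mu,\nu,\rho\in\Delta$,

(a) $a(\mu,\nu)=\sum_t\nu(t)a(\mu,\delta_t)$ and $a(\mu,\mu)=0$;

(b) $a(\mu,\nu)+a(\nu,\rho)-a(\mu,\rho)\le-\sigma\big(a(\mu,\rho)+a(\rho,\mu)\big)$;

(c) $a(\delta_s,\delta_t)\ge\eta$ whenever $s<t$.

Each of these conditions is closed in the product topology. Finitely many of them involve only vectors supported in a finite set $P\subset Q$. To satisfy them, take an $\eta$-ascending sequence $\{x_t\}_{t\in P}$ indexed in increasing order, and put
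$$\widehat\mu=\sum_t\mu(t)x_t,\qquad a(\mu,\nu)=\langle T(\widehat\mu),\widehat\nu-\widehat\mu\rangle$$
for vectors supported in $P$. Put $a=0$ on all other pairs. For this function, (b) is inequality (2). Hence $\mathcal A$ is nonempty and compact.

The increasing bijections $\theta$ of $Q$ act on $\mathcal A$ by $(\theta a)(\mu,\nu)=a(\mu\circ\theta,\nu\circ\theta)$. The action is continuous because $\mu\circ\theta$ is locally constant in $\theta$. By Pestov's theorem, we may fix $a\in\mathcal A$ with
$$a(\mu\circ\theta,\nu\circ\theta)=a(\mu,\nu)\quad\text{for all }\theta,\mu,\nu. \tag{4}$$

*Step 2: averaging over scales.* Say that $t\in Q$ has level $\ell(t)=\ell$ if it is an odd multiple of $2^{-\ell}$. There are $2^{\ell-1}$ points of level $\ell$. Define $\mu_n\in\Delta$ by
$$\mu_n(t)=\frac{2^{1-\ell(t)}}{n}\quad\text{if }\ell(t)\le n,\qquad\mu_n(t)=0\quad\text{otherwise}.$$
As measures on $[0,1]$, the $\mu_n$ converge weakly to Lebesgue measure. The signed measures with masses $a(\mu_n,\delta_t)\mu_n(t)$ are dominated by $M\mu_n$. Therefore, along a subsequence which we fix, there is $W\in L_\infty[0,1]$ such that
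$$\sum_t h(t)\,a(\mu_n,\delta_t)\,\mu_n(t)\longrightarrow\int_0^1hW \tag{5}$$
for every step function $h$. By (a), $\int_0^1W=0$.

Let $\mathbb F$ be Thompson's group [7]. It consists of the increasing piecewise linear homeomorphisms of $[0,1]$ with finitely many breakpoints, all dyadic, and with slopes that are powers of $2$. Its elements map $Q$ onto $Q$. Writing $\theta'$ for the right derivative, we claim that
$$\sum_t|\mu_n(\theta(t))-\theta'(t)\mu_n(t)|=O(1/n)\quad\text{for each }\theta\in\mathbb F. \tag{6}$$

On each linear piece, $\theta(t)=2^kt+d$ with $d$ dyadic. Hence there is $\ell_0$ such that $\ell(\theta(t))=\ell(t)-k$ on that piece whenever $\ell(t)\ge\ell_0$. Let $k_0$ be the largest of the numbers $|k|$. The summand in (6) vanishes if $\ell_0\le\ell(t)\le n-k_0$, and also if $\ell(t)\ge\ell_0$ and $\ell(t)>n+k_0$. At most $\ell_0+2k_0$ levels remain, and each contributes $O(1/n)$. This proves (6).

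By (a), (5) and (6),
$$a(\mu_n,\mu_n\circ\theta)\longrightarrow b(\theta):=\int_0^1W(\theta'-1).$$
Apply (b) to $\mu_n$, $\mu_n\circ\alpha$ and $\mu_n\circ\beta\circ\alpha$, and use (4). In the limit we obtain
$$b(\alpha)+b(\beta)-b(\beta\alpha)\le-\sigma\big(b(\beta\alpha)+b((\beta\alpha)^{-1})\big)\quad\text{for }\alpha,\beta\in\mathbb F. \tag{7}$$

*Step 3: $W=0$.* Let $h=2^{-j}$, and let $s\in[0,1-h]$ be dyadic. For $\theta\in\mathbb F$, define $\theta_{s,h}(t)=s+h\theta((t-s)/h)$ on $[s,s+h]$, and $\theta_{s,h}(t)=t$ elsewhere. Then $\theta\mapsto\theta_{s,h}$ is a homomorphism of $\mathbb F$ into itself, and $b(\theta_{s,h})$ equals
$$b_{s,h}(\theta):=h\int_0^1W(s+hu)(\theta'(u)-1)\,du.$$
This expression is continuous in $s$. Thus (7) holds with $b_{s,h}$ in place of $b$ for every real $s\in[0,1-h]$.

Let $\zeta\ge0$ be smooth with compact support in $(0,1)$, and put $c=\int_0^1W\zeta'$. Uniformly for $u\in[0,1]$,
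$$\int\zeta(s)W(s+hu)\,ds=\int W\zeta-huc+O(h^2).$$
Since $\int_0^1(\theta'-1)=0$, an integration by parts gives
$$\lim_{h\to0}h^{-2}\int\zeta(s)b_{s,h}(\theta)\,ds=c\,I(\theta),\qquad I(\theta):=\int_0^1(\theta(u)-u)\,du.$$
Moreover $I(\theta^{-1})=-I(\theta)$, because $\int_0^1\theta+\int_0^1\theta^{-1}=1$. The right side of (7) therefore disappears in this limit, leaving
$$c\big(I(\alpha)+I(\beta)-I(\beta\alpha)\big)\le0.$$
Replacing $(\alpha,\beta)$ by $(\beta^{-1},\alpha^{-1})$ gives the reverse inequality.

If $c\neq0$, then $I$ is a bounded homomorphism from $\mathbb F$ into $\mathbb R$, and so $I=0$. But $I(\theta)<0$ for the element whose graph has the vertices $(0,0)$, $(\frac12,\frac14)$, $(\frac34,\frac12)$, $(1,1)$. Hence $c=0$ for every such $\zeta$. It follows that $W$ is almost everywhere constant, and the constant is $0$.

*Step 4: the contradiction.* Taking $\nu=\rho$ in (b) gives $a(\mu,\rho)\le-a(\rho,\mu)$. Let $r=\eta/(2\eta+2M)$. For $s\in Q\cap(0,r]$, conditions (a) and (c) yield
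$$a(\mu_n,\delta_s)\le-a(\delta_s,\mu_n)\le-\eta+(\eta+M)\,\mu_n((0,r]).$$
The right side tends to $-\eta/2$. By (5), $\int_0^rW\le-r\eta/2<0$, contrary to Step 3. $\square$

We shall apply the theorem to random variables. Let $\Omega$ be a finite probability space, with expectation $\mathbb E$. The mapping which assigns to $U\in K^\Omega$ the functional $Z\mapsto\mathbb E\langle T(U),Z\rangle$ on $X^\Omega$ satisfies (2) and (3) with the same constants as $T$. Thus we have:

**Corollary 3.2** *Under the assumptions of Theorem 3.1, let $U_1,\dots,U_n$ be $K$-valued random variables on a finite probability space. If $\mathbb E\langle T(U_i),U_j-U_i\rangle\ge\eta$ whenever $i<j$, then $n<N(\sigma,M,\eta)$.*

## 4 The Kadec–Klee property

We first construct a substitute for the missing potential. The idea of obtaining a convex function from an extremal problem for martingales is taken from Pisier [17].

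**Theorem 4.1** *Let $K$ be a nonempty bounded convex subset of a normed space $X$, and let $T:K\longrightarrow X^*$ be bounded and angle-bounded. For every $\varepsilon>0$, there is a Lipschitz convex function $\varphi:X\to\mathbb R$ with the following property. To each $x\in K$ there corresponds $x^*\in X^*$ such that*
$$\varphi(z)-\varphi(x)\ge\langle x^*,z-x\rangle+\Big\langle T\Big(\frac{x+z}2\Big),z-x\Big\rangle-\varepsilon\quad\text{for all }z\in K. \tag{8}$$

*Proof* Choose $\sigma$ and $M$ satisfying (2) and (3), and let $R=\sup_K\|T(x)\|$.

*Step 1: a convex function on $K$.* For $x\in K$ and $n\ge1$, consider all $K$-valued martingales $(Z_0,\dots,Z_{2n})$ with $Z_0=x$, defined on finite probability spaces with filtrations $(\mathcal F_k)$ such that $\mathcal F_0$ is trivial. Put
$$U_k=\tfrac14Z_{2k-1}+\tfrac34Z_{2k},\qquad\gamma_k=\mathbb E\langle T(U_k),Z_{2k}-Z_{2k-1}\rangle.$$
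Let $V_n(x)$ be the supremum of $\gamma_1+\dots+\gamma_n$, and let $V_0=0$. The constant martingale shows that $V_n\ge0$.

If $k<l$, then $U_k$ is $\mathcal F_{2k}$-measurable and $\mathbb E(U_l\mid\mathcal F_{2k})=Z_{2k}$. Hence
$$\mathbb E\langle T(U_k),U_l-U_k\rangle=\gamma_k/4.$$
By Corollary 3.2, fewer than $N_0=N(\sigma,M,\varepsilon/16)$ of the $\gamma_k$ are at least $\varepsilon/4$. Every $\gamma_k$ is at most $M$, so $V_n\le n\varepsilon/4+N_0M$. Fix $N$ so large that $V_N\le N\varepsilon/2$.

Let $x=\sum_i\lambda_ix_i$ be a finite convex combination in $K$, and put
$$G=\sum_i\lambda_i\big\langle T(\tfrac14x+\tfrac34x_i),x_i-x\big\rangle.$$
Take martingales $Z^i$ starting at $x_i$, and select the index $i$ with probability $\lambda_i$. The martingale $(x,Z^i_1,Z^i_2,\dots)$ shows that $V_n(x)\ge\sum_i\lambda_iV_n(x_i)$, so $V_n$ is concave. The martingale $(x,x,Z^i_0,Z^i_1,\dots)$ shows that
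$$V_n(x)\ge G+\sum_i\lambda_iV_{n-1}(x_i).$$
Sum these inequalities over $1\le n\le N$. The bounded convex function $f=-\frac1N\sum_{n=1}^NV_n$ then satisfies
$$\sum_i\lambda_if(x_i)-f(x)\ge G-\varepsilon/2. \tag{9}$$

*Step 2: a Lipschitz function on $X$.* Choose $L>0$ so large that $\rho=(\sup f-\inf f+\varepsilon/4)/L$ satisfies $10R\rho\le\varepsilon/4$. Define
$$\varphi(u)=\inf_{z\in K}\big(f(z)+L\|u-z\|\big).$$
This function is convex and $L$-Lipschitz, and $\varphi\le f$ on $K$.

Fix $x\in K$, and let $\bar z=\sum_i\lambda_iz_i$ be any finite convex combination in $K$. Choose $z_i'\in K$ with
$$f(z_i')+L\|z_i-z_i'\|\le\varphi(z_i)+\varepsilon/4.$$
Then $\|z_i-z_i'\|\le\rho$. Put $x'=\sum_i\lambda_iz_i'$, $p_i=\frac14x'+\frac34z_i'$ and $m_i=\frac12(x+z_i)$. From (9) and the inequality $\varphi(\bar z)\le f(x')+L\sum_i\lambda_i\|z_i-z_i'\|$, we get
$$\sum_i\lambda_i\varphi(z_i)\ge\varphi(\bar z)+\sum_i\lambda_i\langle T(p_i),z_i'-x'\rangle-3\varepsilon/4. \tag{10}$$

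Since $4(p_i-m_i)=(z_i-x)+(x'-x)+3(z_i'-z_i)$, monotonicity gives
$$\langle T(p_i)-T(m_i),z_i-x\rangle\ge-2R(\|x'-x\|+3\rho).$$
The vectors $z_i'-x'$ and $z_i-x$ differ in norm by at most $\rho+\|x'-x\|$, and $\|x'-x\|\le\|\bar z-x\|+\rho$. Therefore
$$\langle T(p_i),z_i'-x'\rangle\ge\langle T(m_i),z_i-x\rangle-3R\|\bar z-x\|-10R\rho.$$
Write $\psi(z)=\varphi(z)-\langle T(\frac{x+z}2),z-x\rangle$ for $z\in K$. The last estimate, (10) and the Lipschitz property of $\varphi$ imply
$$\sum_i\lambda_i\psi(z_i)+(L+3R)\|x-\bar z\|\ge\varphi(x)-\varepsilon. \tag{11}$$

*Step 3: the functional $x^*$.* For $u\in X$, let $h(u)$ be the infimum of $\sum_i\lambda_i\psi(z_i)+(L+3R)\|u-\bar z\|$ over all finite convex combinations in $K$. Then $h$ is convex and Lipschitz, $h\le\psi$ on $K$, and $h(x)\ge\varphi(x)-\varepsilon$ by (11). Any subgradient $x^*$ of $h$ at $x$ satisfies (8). $\square$

The passage from convex functions to a norm is standard.

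**Lemma 4.2** *Let $\{\varphi_k\}$ be a sequence of Lipschitz convex functions on $X$. There is an equivalent norm $|\cdot|$ such that $x_n\xrightarrow{w}x$ and $|x_n|\to|x|$ imply $\limsup_n\varphi_k(x_n)\le\varphi_k(x)$ for every $k$.*

*Proof* The functions
$$g_k(x)=\|x\|+\varphi_k(x)+\varphi_k(-x)-2\varphi_k(0) \tag{12}$$
are even, convex and Lipschitz, and $\|x\|\le g_k(x)\le C_k\|x\|$ for some constants $C_k$. For rational $r>0$, the Minkowski functional $p_{k,r}$ of $\{g_k\le r\}$ is an equivalent norm. Choose $c_{k,r}>0$ with $\sum c_{k,r}C_k/r<\infty$, and put $|x|=\|x\|+\sum c_{k,r}p_{k,r}(x)$.

Suppose that $x_n\xrightarrow{w}x$ and $|x_n|\to|x|$. Since $|\cdot|-c_{k,r}p_{k,r}$ is weakly lower semicontinuous, $\limsup_np_{k,r}(x_n)\le p_{k,r}(x)$. If $g_k(x)<r$, then $p_{k,r}(x)<1$, and so $g_k(x_n)\le r$ for large $n$. Thus $\limsup_ng_k(x_n)\le g_k(x)$. As $g_k-\varphi_k$ is weakly lower semicontinuous, the assertion follows. $\square$

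**Theorem 4.3** *For a nonempty convex subset $K$ of a normed space $X$, the following statements are equivalent.*

(i) *Some bounded angle-bounded mapping $T:K\longrightarrow2^{X^*}$ satisfies the $(S)_+$ condition.*

(ii) *$X$ has an equivalent norm with the Kadec–Klee property on $K$.*

*Proof* If (ii) holds, the duality mapping of that norm gives (i).

Assume (i). Passing to a selection, we may suppose that $T$ is single valued. For each integer $k\ge1$ with $K\cap B_k\ne\emptyset$, let $\varphi_k$ be given by Theorem 4.1 for the set $K\cap B_k$ and $\varepsilon=1/k$. Let $|\cdot|$ be the norm of Lemma 4.2.

Suppose that $x_n,x\in K$, $x_n\xrightarrow{w}x$ and $|x_n|\to|x|$, and put $m_n=(x+x_n)/2$. For all large $k$, these points lie in $K\cap B_k$, and (8) gives
$$\limsup_{n\to\infty}\langle T(m_n),x_n-x\rangle\le1/k.$$
Hence $\liminf_n\langle T(m_n),x-m_n\rangle\ge0$. Since $m_n\xrightarrow{w}x$, the $(S)_+$ condition implies $m_n\to x$. Therefore $x_n\to x$. $\square$

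In barreled spaces, and on sets with an interior point, boundedness is not needed.

**Theorem 4.4** *For a barreled normed space $X$, the following statements are equivalent.*

(i) *Some angle-bounded mapping, defined on a subset of $X$ with nonempty interior, satisfies the $(S)_+$ condition.*

(ii) *$X$ has an equivalent Kadec–Klee norm.*

(iii) *Some bounded, cyclically monotone and upper semicontinuous mapping $T:X\longrightarrow2^{X_s^*}$ with convex compact values satisfies the $(S)_+$ condition.*

*Proof* Assume (i). By Lemma 2.1 and a translation, we may suppose that the mapping is bounded and defined on a ball $B_\delta$. Theorem 4.3 gives an equivalent norm with the Kadec–Klee property on $B_\delta$. Weakly convergent sequences are bounded, so (ii) follows by scaling. The duality mapping shows that (ii) implies (iii), and (iii) clearly implies (i). $\square$

The same functions detect two other properties. A single valued mapping $T$ is *strictly monotone* if $\langle T(z)-T(x),z-x\rangle>0$ for $z\ne x$. It is *locally uniformly monotone* if it is monotone and $\langle T(x_n)-T(x),x_n-x\rangle\to0$ implies $x_n\to x$. A norm is *locally uniformly rotund* if $2|x|^2+2|x_n|^2-|x+x_n|^2\to0$ implies $x_n\to x$.

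We use the following criterion of Moltó, Orihuela and Troyanski [14]; see also Raja [18]. A Banach space has an equivalent locally uniformly rotund norm if, for each $\varepsilon>0$, it is a countable union of sets $A$ such that every point of $A$ lies in an open half-space $H$ with $\operatorname{diam}(A\cap H)\le\varepsilon$.

**Theorem 4.5** *Let $X$ be a Banach space.*

(i) *$X$ has an equivalent strictly convex norm if and only if some angle-bounded mapping from a ball of $X$ into $X^*$ is strictly monotone.*

(ii) *$X$ has an equivalent locally uniformly rotund norm if and only if some angle-bounded mapping from a ball of $X$ into $X^*$ is locally uniformly monotone.*

*Proof* Let $j$ be a selection of the duality mapping of a norm $|\cdot|$. The subgradient inequalities at $x$ and $z$, evaluated at $(x+z)/2$, give
$$\langle j(z)-j(x),z-x\rangle\ge|x|^2+|z|^2-\tfrac12|x+z|^2.$$
This proves necessity in both assertions.

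For sufficiency, we may assume as before that the given mapping $T$ is bounded and defined on $B_\delta$. Let $\varphi_k$ be given by Theorem 4.1 with $\varepsilon=1/k$.

(i) With $g_k$ and $C_k$ as in (12), put $g=\|\cdot\|+\sum_k2^{-k}C_k^{-1}g_k$. Let $u,v\in B_\delta$ and $x=(u+v)/2$, and suppose that $g(u)+g(v)=2g(x)$. Then the same equality holds for each $\varphi_k$. Adding (8) for $z=u$ and $z=v$, we obtain
$$\Big\langle T\Big(\frac{x+v}2\Big)-T\Big(\frac{x+u}2\Big),\frac{v-u}2\Big\rangle\le\frac2k\quad\text{for every }k.$$
Strict monotonicity forces $u=v$. Thus $g$ is strictly convex on $B_\delta$, and $\{g\le\delta\}\subset B_\delta$ is the unit ball of an equivalent strictly convex norm.

(ii) Fix $\varepsilon>0$. For integers $k\ge1$ and $l$, let $A_{k,l}$ consist of the points $x\in B_\delta$ such that $l\le k\varphi_k(x)<l+1$ and, for every $z\in B_\delta$,
$$\Big\langle T\Big(\frac{x+z}2\Big)-T(x),z-x\Big\rangle\le\frac3k\quad\Longrightarrow\quad\|z-x\|\le\frac\varepsilon2.$$
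These sets cover $B_\delta$ by local uniform monotonicity. Given $x\in A_{k,l}$, take $x^*$ from (8) for $\varphi_k$, and choose an open half-space $H\ni x$ on which $\langle x^*+T(x),z-x\rangle>-1/k$. By (8), every $z\in A_{k,l}\cap H$ satisfies the premise of the displayed implication. Hence $\operatorname{diam}(A_{k,l}\cap H)\le\varepsilon$.

Since $\varepsilon$ is arbitrary and $X=\bigcup_nnB_\delta$, the criterion applies. $\square$

**Remark 4.6** Monotonicity cannot replace angle-boundedness in Theorem 3.1 or Theorem 4.1. The following example is a quadratic relative of Gossez's triangular operator [12].

Let $K$ be the set of probability densities in $L_1[0,1]$. Write $F$ and $G$ for the distribution functions of $f,g\in K$, and define $T(f)=-F^2\in L_\infty[0,1]$. This mapping is bounded and Lipschitz. Integration by parts gives
$$\langle T(f)-T(g),f-g\rangle=\frac12\int_0^1(F-G)^2(f+g)\ge0.$$
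If $g$ is supported to the left of $f$, then $\langle T(f),g-f\rangle=1/3$. Thus there are arbitrarily long $\frac13$-ascending sequences.

Next, let $f_I$ be the uniform density on a dyadic interval $I$ with halves $I_0$ and $I_1$. Adding (8) for $x=f_I$ and $z=f_{I_0},f_{I_1}$ would give
$$\varphi(f_{I_0})+\varphi(f_{I_1})-2\varphi(f_I)\ge\tfrac1{12}-2\varepsilon.$$
For $\varepsilon<1/24$, this makes $\varphi$ unbounded on $K$, which is impossible.

## 5 The $(S)_+^1$ condition

To compare the two conditions, we must replace a sequence satisfying (1) by a nearby sequence in the graph whose second coordinates converge. For subdifferentials, this can be done with the Brøndsted–Rockafellar theorem [4]. We obtain what is needed here from Corollary 3.2 and an iteration of the kind used for Ekeland's principle [11].

For a mapping $A:K\longrightarrow X^*$, call $u\in K$ an *$\varepsilon$-solution* if $\langle A(z),u-z\rangle\le\varepsilon$ for all $z\in K$.

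**Lemma 5.1** *A bounded angle-bounded mapping $A$ on a nonempty bounded convex set $K$ has an $\varepsilon$-solution for every $\varepsilon>0$.*

*Proof* Suppose that there is none for some $\varepsilon>0$, and let $E\subset K$ be finite and nonempty. By compactness of $\mathrm{co}(E)$, there are $z_1,\dots,z_p\in K$ such that
$$\max_i\langle A(z_i),x-z_i\rangle>\varepsilon\quad\text{for all }x\in\mathrm{co}(E).$$
The finite dimensional minimax theorem gives a random variable $Z$ with values in $\{z_1,\dots,z_p\}$ such that $\mathbb E\langle A(Z),x-Z\rangle\ge\varepsilon$ for all $x\in E$.

Given $n$, start with a constant $Z_n\in K$, and choose independent variables $Z_{n-1},\dots,Z_1$ in this way, using $E=\{\mathbb EZ_j:j>i\}$ for $Z_i$. By independence, $\mathbb E\langle A(Z_i),Z_j-Z_i\rangle\ge\varepsilon$ whenever $i<j$. For large $n$, this contradicts Corollary 3.2. $\square$

**Lemma 5.2** *Let $B$ be a closed ball in a Banach space $X$, and let $A:B\longrightarrow X^*$ be bounded and angle-bounded. Let $\varepsilon,\lambda>0$, and let $u_0$ be an $\varepsilon$-solution. Then there is $u\in B$ such that*
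$$\|u-u_0\|\le16\varepsilon/\lambda\quad\text{and}\quad\langle A(z),u-z\rangle\le\lambda\|u-z\|\quad\text{for all }z\in B.$$

*Proof* Let $j$ be a selection of the subdifferential of the norm. It is angle-bounded, $\|j(v)\|\le1$, and $\langle j(v),v\rangle=\|v\|$. Put $\lambda_k=2^{-k-1}\lambda$, $\varepsilon_k=4^{-k}\varepsilon$ and $A_0=A$. Define inductively
$$A_{k+1}(z)=A_k(z)+\lambda_kj(z-u_k),$$
and use Lemma 5.1 to choose an $\varepsilon_{k+1}$-solution $u_{k+1}$ for $A_{k+1}$.

For $z=(u_k+u_{k+1})/2$ and $d=(u_{k+1}-u_k)/2$, we have
$$\langle A_k(z),d\rangle+\lambda_k\|d\|\le\varepsilon_{k+1}\quad\text{and}\quad-\langle A_k(z),d\rangle\le\varepsilon_k.$$
Hence $\|u_{k+1}-u_k\|\le4\varepsilon_k/\lambda_k=2^{3-k}\varepsilon/\lambda$. Thus $\{u_k\}$ converges to some $u\in B$ with $\|u-u_0\|\le16\varepsilon/\lambda$. Since $\|A_k(z)-A(z)\|\le\lambda$ for every $z\in B$,
$$\langle A(z),u_k-z\rangle\le\varepsilon_k+\lambda\|u_k-z\|.$$
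Letting $k\to\infty$ completes the proof. $\square$

**Theorem 5.3** *Let $K$ be a nonempty open subset of a Banach space $X$. Let $T:K\longrightarrow2^{X_s^*}$ be angle-bounded, with convex compact values, and upper semicontinuous on every line segment in $K$. Then the $(S)_+$ and $(S)_+^1$ conditions are equivalent for $T$.*

*Proof* Only the implication from $(S)_+^1$ to $(S)_+$ needs proof. Let $\{(x_n,y_n)\}\subset\mathcal G(T)$ satisfy (1), and fix $y\in T(x)$. By monotonicity and (1), $\langle y_n-y,x_n-x\rangle\to0$.

By Lemma 2.1, $T$ is bounded on a ball $B=x+B_r\subset K$. Choose $t\in(0,1)$ with $t\|x_n-x\|\le r/2$ for all $n$. Put $m_n=x+t(x_n-x)$, and choose $w_n\in T(m_n)$. Monotonicity gives
$$0\le\langle w_n-y,m_n-x\rangle\le t\langle y_n-y,x_n-x\rangle\longrightarrow0.$$
Set $\varepsilon_n=\sigma\langle w_n-y,m_n-x\rangle+1/n$, where $\sigma$ is as in (2). That inequality yields
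$$\langle z^*-y,m_n-z\rangle\le\varepsilon_n\quad\text{for all }(z,z^*)\in\mathcal G(T).$$

Let $A$ be a selection of $z\mapsto T(z)-y$ on $B$. Then $m_n$ is an $\varepsilon_n$-solution for $A$. Lemma 5.2, with $\lambda=\sqrt{\varepsilon_n}$, gives $u_n\in B$ such that $\|u_n-m_n\|\le16\sqrt{\varepsilon_n}$ and
$$\langle A(z),u_n-z\rangle\le\sqrt{\varepsilon_n}\,\|u_n-z\|\quad\text{for all }z\in B.$$
For large $n$, the point $u_n$ is interior to $B$. Take $z=u_n+sv$ with $v\in X$, and let $s\downarrow0$. Upper semicontinuity on segments implies
$$\max_{w\in T(u_n)}\langle w-y,v\rangle+\sqrt{\varepsilon_n}\,\|v\|\ge0\quad\text{for all }v\in X.$$
The left side is the support function of the weak-star compact convex set
$$T(u_n)-y+\{w\in X^*:\|w\|\le\sqrt{\varepsilon_n}\}.$$
This set therefore contains $0$, and there is $v_n\in T(u_n)$ with $\|v_n-y\|\le\sqrt{\varepsilon_n}$.

Now $u_n\xrightarrow{w}x$ and $v_n\to y$ in norm, so $\langle v_n,x-u_n\rangle\to0$. By the $(S)_+^1$ condition, a subsequence of $\{u_n\}$ converges to $x$ in norm. The corresponding subsequences of $\{m_n\}$ and $\{x_n\}$ converge to $x$ as well. $\square$

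From Theorems 4.4 and 5.3, we obtain the following obstruction.

**Corollary 5.4** *Let $X$ be a Banach space with no equivalent Kadec–Klee norm, for instance one containing an isomorphic copy of $\ell_\infty$. Let $K\subset X$ have nonempty interior, and let $T:K\longrightarrow2^{X_s^*}$ be angle-bounded. Then $T$ fails the $(S)_+$ condition. If $T$ has convex compact values and is upper semicontinuous on line segments, it also fails the $(S)_+^1$ condition.*

*Proof* The first assertion is contained in Theorem 4.4. For the second, restrict $T$ to an open ball and apply Theorem 5.3.

The Kadec–Klee property passes to subspaces, and it is classical that $\ell_\infty$ has no equivalent Kadec–Klee norm; see [10, Sect. II.7]. We recall the argument, since the sequential form is needed.

Let $|\cdot|$ be an equivalent norm on $\ell_\infty$, and put $x_0=0$ and $A_0=\mathbb N$. Given $x_{k-1}$ and an infinite set $A_{k-1}$, let $F_k$ consist of all $z$ with $\|z\|_\infty\le1$ that agree with $x_{k-1}$ outside $A_{k-1}$ and vanish on an infinite subset of $A_{k-1}$. Put $s_k=\sup_{z\in F_k}|z|$, and choose $x_k\in F_k$ with $|x_k|>s_k-1/k$. Among the zeros of $x_k$ in $A_{k-1}$, choose an infinite set $A_k$ and a point $n_k\notin A_k$.

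The sequence $\{x_k\}$ converges coordinatewise to some $x$, which agrees with $x_k$ outside $A_k$ and vanishes at every $n_j$. Both $2x_k-x$ and $x+e_{n_k}$ belong to $F_k$, where $e_n$ is the $n$th unit vector. Hence
$$|x|\ge2|x_k|-s_k\ge s_k-2/k\ge|x+e_{n_k}|-2/k.$$
Since $e_{n_k}\xrightarrow{w}0$, it follows that $|x+e_{n_k}|\to|x|$. But $\|e_{n_k}\|_\infty=1$, so $|\cdot|$ is not a Kadec–Klee norm. $\square$
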